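# When does maximizing the AUC maximize the Youden index? Biomarker combination under symmetric location shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diagnostic rule can be built in two stages: choose the linear combination of biomarkers with the largest area under the ROC curve (AUC), then choose the cutoff with the largest Youden index. This is optimal under a single index model. We ask when else it is optimal among linear rules, in the setting where disease shifts a centrally symmetric biomarker distribution. For log-concave distributions, we prove that the two criteria share a maximizer for every shift if and only if the distribution is elliptical. The result is stable, uniformly in the number of biomarkers: within this class, if the two-stage method is nearly optimal for every shift, so is Fisher's linear discriminant. No fixed number of moments can replace log-concavity. We construct non-elliptical distributions, with any prescribed number of finite moments, for which the two-stage method is optimal for every shift and Fisher's discriminant is not. The conclusions carry over to an imperfect reference test that is better than chance and conditionally independent of the biomarkers.

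## 1 Introduction

A panel of biomarkers is usually reduced to a linear score, which is then compared with a cutoff. The AUC measures how well the score ranks patients. The Youden index, the largest attainable value of sensitivity plus specificity minus one, measures how well it classifies them.

Both have served as criteria for choosing the score. Su and Liu [1] maximized the AUC under normality, while Pepe et al. [2] and Ma and Huang [3] maximized empirical versions of it. Yin and Tian [4] maximized the Youden index directly, and Sun et al. [5] studied direct maximization of a weighted index without a single index assumption.

Sun, Li and Zhou [6] proposed using the AUC for the coefficients and the Youden index for the cutoff. Their justification is the single index model, under which one linear score has the best possible ROC curve. The same procedure applies with an imperfect reference test, and it also performed well in their simulations outside the model. This raises a question: **for which biomarker distributions does the first stage find the combination that the second stage needs?**

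Sufficient conditions are available. The two criteria have the same maximizer for normal populations with equal covariance matrices, and the calculation extends to elliptical distributions; see Bianco et al. [7]. We know of no converse. Nor is one obvious, because agreement concerns only the locations of two maxima and does not require one ROC curve to dominate the others.

In this article we answer the question for location shifts of a symmetric log-concave distribution. The two criteria agree for every shift only when the distribution is elliptical, in which case Fisher's discriminant is already optimal. We prove a dimension-free stability version of this statement, and we show that the characterization fails for distributions with polynomial tails. Both the characterization and its failure come from one integral equation. It has only linear solutions of controlled growth in the log-concave case, but oscillating solutions appear under polynomial tails.

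Section 2 gives notation and earlier results, and Section 3 states the theorems. Section 4 treats estimation with an imperfect reference test. Section 5 contains exact examples, and Section 6 a discussion. The theorems are proved in the appendices.

## 2 Preliminaries

### 2.1 Notations

Let $T^0,T^1\in\mathbb R^p$, $p\ge2$, be the biomarker vectors of a healthy and a diseased subject. After centering, we assume
$$T^0\sim X,\qquad T^1\sim X+\delta,\qquad X\sim -X,\qquad \delta\neq0. \tag{1}$$
Our main condition is the following.

**(LC)** $X$ has an even log-concave density on $\mathbb R^p$.

Examples include normal vectors, vectors of independent logistic, Laplace or uniform variables, and uniform distributions on symmetric convex bodies.

Let $\Sigma$ be the covariance matrix of $X$, and put $\sigma_\omega^2=\omega^\top\Sigma\omega$. The vector $X$ is *elliptical* if its characteristic function depends only on $\sigma_\omega$. Equivalently, $\omega^\top X/\sigma_\omega$ has the same law for all $\omega\ne0$.

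Let $\bar X$ be the average of two independent copies of $X$. Write $F_\omega,f_\omega$ for the distribution function and density of $\omega^\top X$. A bar marks the corresponding object for $\bar X$. If $f_\omega$ is unimodal, as it is under (LC), the midpoint between the two groups is an optimal cutoff when $\omega^\top\delta>0$. Hence
$$J(\omega,\delta)=\{2F_\omega(\omega^\top\delta/2)-1\}_+,\qquad \mathrm{AUC}(\omega,\delta)=\bar F_\omega(\omega^\top\delta/2). \tag{2}$$
Both are continuous in $(\omega,\delta)$. Let $\mathcal A(\delta)$ and $\mathcal Y(\delta)$ be the sets of unit vectors maximizing the AUC and the Youden index, and let $J_{\max}(\delta)=\max_\omega J(\omega,\delta)$.

For $0<a<1$, define $q_a(\omega)$ by $\mathbb P(|\omega^\top X|\le q_a(\omega))=a$, with $q_a(0)=0$, and set
$$K_a=\{x:\omega^\top x\le q_a(\omega)\text{ for all }\omega\}.$$
These are the *floating bodies* of $X$, also known as its halfspace depth regions [8].

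### 2.2 Existing results

We use standard properties of log-concavity, reviewed in [9]. It is preserved by marginals, convolutions and weak limits. It implies exponential decay, a log-concave survival function, and a universal bound on standardized fourth moments. We also use the following known fact [10–12].

**Lemma 1.** *Under (LC), the map $\omega\mapsto1/\mathbb P(|\omega^\top X|\le1)$ is convex. Each $q_a$ is a norm, and hence is the support function of $K_a$.*

To see this, recall Ball's form of Busemann's theorem [10]: for an even log-concave vector $Y$, the reciprocal of the density of $v^\top Y$ at zero is a norm in $v$. Apply it to $Y=(X,W)$, with $W$ independent and uniform on $[-1,1]$. The density of $\omega^\top X+W$ at zero is $\mathbb P(|\omega^\top X|\le1)/2$. This gives the first assertion, and therefore the convexity of $\{q_a\le1\}$.

The closest characterizations are due to Eaton [13] and to Meyer and Reisner [11]. They obtain ellipticity from linear regressions and from collinear centroids of parallel sections. Our main task is to derive such linearity from agreement of the two maximizers.

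## 3 Main results

### 3.1 Exact optimality

**Theorem 1.** *Under (1) and (LC), the following are equivalent.*

1. *$\mathcal A(\delta)\cap\mathcal Y(\delta)\ne\emptyset$ for a dense set of shifts $\delta$.*
2. *$\mathcal A(\delta)=\mathcal Y(\delta)$ for every $\delta\neq0$.*
3. *Every floating body of $\bar X$ is a floating body of $X$.*
4. *$X$ is elliptical.*

*When they hold, Fisher's direction $\Sigma^{-1}\delta$ maximizes both criteria.*

An elliptical vector with independent coordinates is normal, by Maxwell's theorem. So for independent biomarkers satisfying (LC), the two-stage method is optimal for every shift only under normality.

The proof, in Appendix A, rests on a one-dimensional Liouville theorem. Let $f$ be an even log-concave density whose support has interior $(-b,b)$, where $b\le\infty$. For $|s|<b$, put
$$k_s(u)=\frac{f(u)f(2s-u)}{(f*f)(2s)}.$$
This is the density of one of two independent observations, given that their average is $s$. Call $z$ a *mean-value function* if it is odd, continuous on $(-b,b)$, integrable against $f$, and satisfies
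$$z(s)=\int z(u)k_s(u)\,du\qquad(|s|<b). \tag{3}$$
Linear functions qualify, because $k_s$ is symmetric about $s$.

**Proposition 1.** *If $z$ is a mean-value function and $\liminf_{r\uparrow b}r^{-1}\int|z|k_r<\infty$, then $z$ is linear.*

Some growth condition is needed. For standard normal $f$, the function $\operatorname{Re}\sinh(\lambda s)$ with $\lambda^2=8\pi i$ satisfies (3). In that case (3) is a convolution equation of Choquet–Deny type. For general $f$, the shape and width of $k_s$ change with $s$.

### 3.2 Approximate optimality

Define the worst losses of the two-stage method and of Fisher's discriminant by
$$L(X)=\sup_{\delta\ne0}\max_{\omega\in\mathcal A(\delta)}\{J_{\max}(\delta)-J(\omega,\delta)\},\qquad L_F(X)=\sup_{\delta\ne0}\{J_{\max}(\delta)-J(\Sigma^{-1}\delta,\delta)\}.$$
We measure departure from ellipticity by
$$\Delta(X)=\sup_{\omega,v\ne0}\ \sup_s|F_\omega(\sigma_\omega s)-F_v(\sigma_vs)|.$$

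**Theorem 2.** *Assume (1) and (LC).*

*(a) $L_F(X)\le2\Delta(X)$ and $L(X)\le2\Delta(X)+2\sqrt{2\Delta(X)}$.*

*(b) For every $\varepsilon>0$ there is $\eta>0$, depending neither on $p$ nor on the law of $X$, such that $L(X)\le\eta$ implies $\Delta(X)\le\varepsilon$, and hence $L_F(X)\le2\varepsilon$.*

Within this class, the nonparametric first stage is therefore uniformly near-optimal only where the normal-theory formula is. The proof is in Appendix B.

### 3.3 Polynomial tails

Theorem 1 fails for a simple reason when variances are infinite. All linear combinations of independent symmetric stable variables with a common index have the same shape, so the two criteria agree by (2). With finite variances, a common shape means ellipticity. One might therefore expect Theorem 1 to hold under a moment condition, but it does not.

**Theorem 3.** *Let $p\ge2$ and $N\ge2$ be integers, and let $0<\varepsilon<1$. Put $\nu=N+\frac12$, and let $\varphi_0(x)\propto(1+|x|^2)^{-(\nu+p)/2}$ be the corresponding multivariate $t$ density. There is an even density $\varphi$ with*
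$$(1-\varepsilon)\varphi_0\le\varphi\le(1+\varepsilon)\varphi_0$$
*such that, for $X\sim\varphi$ in model (1):*

*(a) $X$ has $N$ finite moments and is not elliptical;*

*(b) $\mathcal A(\delta)=\mathcal Y(\delta)$ for every $\delta\ne0$;*

*(c) $J(\Sigma^{-1}\delta,\delta)<J_{\max}(\delta)$ for some $\delta$.*

In the construction (Appendix C), the shape of a linear combination varies with its coefficients. Yet the AUC is one fixed increasing function of the Youden index whenever $\omega^\top\delta>0$. The tails oscillate periodically in $\log_2s$, a device borrowed from Lévy's semistable laws.

## 4 Imperfect reference tests

Suppose subjects are sampled independently and labeled by a reference test $R$, with $0<\mathbb P(R=1)<1$, in place of the disease status $D$. As in [6], assume that $R$ is independent of the biomarkers given $D$, and that
$$\kappa=\mathbb P(D=1\mid R=1)+\mathbb P(D=0\mid R=0)-1>0.$$
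A gold standard is the case $R=D$. Replacing $D$ by $R$ multiplies both $\mathrm{AUC}-\frac12$ and $\mathrm{Se}+\mathrm{Sp}-1$ by $\kappa$ [6, 14]. The sets $\mathcal A(\delta)$ and $\mathcal Y(\delta)$ are thus unchanged.

Let $\widetilde T_i^1,\widetilde T_j^0$ be the observations with $R=1$ and $R=0$. Let $\widehat\omega$ maximize
$$\frac1{\tilde n_1\tilde n_0}\sum_{i,j}\Phi\{\omega^\top(\widetilde T_i^1-\widetilde T_j^0)/h_n\}$$
over unit vectors, where $h_n\to0$. Let $\widehat c$ maximize the empirical Youden criterion for this score. Write $J_n$ for the true value of $\mathrm{Se}+\mathrm{Sp}-1$ of the fitted rule.

**Corollary 1.** *Assume (1), (LC) and the conditions above. If $X$ is elliptical, then $J_n\to J_{\max}(\delta)$ almost surely for every $\delta\neq0$. Otherwise, there is a nonempty open set of shifts for which $\limsup_nJ_n<J_{\max}(\delta)$ almost surely.*

*Proof.* In each group, empirical probabilities converge almost surely, uniformly over halfspaces. The proportion of pairs with $\omega^\top(\widetilde T_i^1-\widetilde T_j^0)>c$ differs from its population value by at most the sum of these two uniform errors. Averaging over $c\sim N(0,h_n^2)$ shows that the first-stage objective converges uniformly to $\frac12+\kappa(\mathrm{AUC}-\frac12)$. So all limit points of $\widehat\omega$ lie in $\mathcal A(\delta)$. Uniform convergence in the second stage gives $J_n-J(\widehat\omega,\delta)\to0$.

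By continuity and compactness, the set of $\delta\neq0$ with $\mathcal A(\delta)\cap\mathcal Y(\delta)=\emptyset$ is open. On this set, $\max_{\omega\in\mathcal A(\delta)}J(\omega,\delta)<J_{\max}(\delta)$. Now apply Theorem 1. ∎

## 5 Numerical examples

Let $X_1,X_2$ be independent and uniform on $[-1,1]$. The following are exact population calculations.

**A moderate shift.** Take $\delta=(1,1/6)$ and $\omega=(1,r)$. The coordinates of $\bar X$ are triangular with variance $1/6$. For $r$ near $6/25$, equation (2) gives
$$1-\mathrm{AUC}=\tfrac12\{(\tfrac12-\tfrac r{12})^2+\tfrac{r^2}6\}.$$
This has a strict minimum at $r=6/25$. By Lemma 1 applied to $\bar X$, the function $1/(2\mathrm{AUC}-1)$ is convex on the line $\omega^\top\delta=2$, so the optimum is global and unique. Its Youden index is $13/25$. The choice $r=6/11$ gives $13/24$, which is optimal because it equals the total variation distance between the groups.

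**A small shift.** Take $\delta=\varepsilon(3,1)$ with $\varepsilon\downarrow0$. Negative coefficients do not help, so consider $\omega=(1,r)$ and $\omega=(r,1)$ with $0\le r\le1$. In both cases $f_\omega(0)=1/2$ and $\bar f_\omega(0)=1-r/3$. Thus $(2\mathrm{AUC}-1)/\varepsilon$ converges uniformly to
$$3-r^2/3\qquad\text{and}\qquad(3r+1)(1-r/3)\le8/3,$$
respectively. The AUC maximizers tend to $(1,0)$, and their Youden index is asymptotic to $3\varepsilon/2$. The optimum is asymptotic to $2\varepsilon$, the value given by $(1,1)$. In the limit, the two-stage method discards the second biomarker and loses a quarter of the attainable index.

## 6 Discussion

For shifts of a symmetric log-concave distribution, the two-stage method is optimal for all shifts exactly on the elliptical family. This family reaches beyond the single index model; the uniform distribution on a ball is an example. Outside it, there are shifts at which the loss persists at every large sample size, with or without a gold standard.

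Several questions remain. Our proofs use both symmetry and the pure shift, so skewed biomarkers and unequal covariance matrices are not covered. The constant $\eta$ in Theorem 2 comes from compactness and is not explicit. Finally, ROC curves are concave under (LC) when $\omega^\top\delta>0$, so $J\le2\mathrm{AUC}-1\le2J$. The two-stage method therefore retains at least half of $J_{\max}$. By Section 5, the worst-case fraction lies between $1/2$ and $3/4$, and we have not determined it.

## Appendix A. Proof of Theorem 1

### A.1 Proof of Proposition 1

We use three properties of the kernel.

**(K1)** For $s\ge0$, the density $k_s$ is log-concave, symmetric about $s$, and positive on $(2s-b,b)$. Also $k_s(u)\ge k_s(-u)$ for $u\ge0$.

**(K2)** For $0\le s\le r<b$, the ratio $k_s/k_r$ is nonincreasing on $(2r-b,b)$. This follows from concavity of $\log f$, and is the monotonicity behind Efron's theorem [15].

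**(K3)** For $u<0$ and $r$ near $b$, we have $k_r(u)\le\epsilon_rf(u)$, where $\epsilon_r\to0$ as $r\uparrow b$.

For (K3), if $b<\infty$ take $\epsilon_r=0$ when $r>b/2$. If $b=\infty$, log-concavity gives $(f*f)(2r)\ge2rf(0)f(2r)$. Since $f(2r-u)\le f(2r)$ for $u<0$, we may take $\epsilon_r=1/\{2rf(0)\}$.

**Lemma 2.** *Let $y$ be a mean-value function with $y(s_0)>0$ for some $s_0\in(0,b)$. For every $c<b$ close enough to $b$, there is $s\in(0,c]$ with $\int_c^byk_s\ge0$.*

*Proof.* Let $c>s_0$, and let $s$ maximize $y$ on $[0,c]$. Put $M=y(s)\ge y(s_0)$ and $\pi=\int_{u<0}k_s$. By (3), oddness and (K1),
$$\begin{aligned}M&=\int_0^cy(u)\{k_s(u)-k_s(-u)\}\,du+\int_c^byk_s-\int_c^by(u)k_s(-u)\,du\\&\le M(1-2\pi)+\int_c^byk_s+\int_c^b|y(u)|k_s(-u)\,du.\end{aligned}$$
The ratio $k_s(-u)/f(u)$ is nonincreasing in $u>0$. So the last integral is at most $\pi\gamma(c)$, where
$$\gamma(c)=\int_c^b|y|f\Big/\int_0^cf\longrightarrow0\qquad(c\uparrow b).$$
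Hence $\int_c^byk_s\ge\pi\{2y(s_0)-\gamma(c)\}\ge0$ for $c$ near $b$. ∎

**Lemma 3.** *For every mean-value function $z$ and every $s_0\in(0,b)$,*
$$\frac{z(s_0)}{s_0}\le18\liminf_{r\uparrow b}\frac1r\int|z|k_r.$$

*Proof.* We may assume $z(s_0)>0$. Fix $0<\beta<z(s_0)/s_0$, and put $I_r=\int|z|k_r$.

For $r$ near $b$, (K3) shows that $k_r$ gives mass at least $1/4$ to $[0,r]$. It is nondecreasing there, so it gives mass at least $1/8$ to the interval $(\max\{r/2,2r-b\},r)$.

We apply Riesz's one-sided maximal inequality [16]. For a nonatomic probability measure $\mu$ on the line and $h\ge0$, it states that
$$\mu\Big\{c:\int_c^th\,d\mu>\lambda\,\mu((c,t))\text{ for some }t>c\Big\}\le\lambda^{-1}\int h\,d\mu.$$
Take $d\mu=k_r\,du$, $h=|z|$ and $\lambda=9I_r$. The exceptional set has mass at most $1/9$, and it is empty if $I_r=0$. So the interval above contains a point $c$ with
$$\int_c^t(|z|-9I_r)k_r\le0\qquad\text{for all }t>c.$$
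By (K2), for $0\le s\le r$ the restriction of $k_s$ to $(c,b)$ is a positive mixture of the functions $k_r\mathbf 1_{(c,t)}$. Therefore
$$\int_c^b|z|k_s\le9I_r\int_c^bk_s\qquad(0\le s\le r). \tag{4}$$

As $r\uparrow b$, also $c\to b$. Lemma 2 applied to $y(u)=z(u)-\beta u$ gives $s\in(0,c]$ with
$$\int_c^bzk_s\ge\beta c\int_c^bk_s>0.$$
Together with (4), this yields $\beta r/2\le\beta c\le9I_r$ for all $r$ near $b$. Let $r\uparrow b$ and then $\beta\uparrow z(s_0)/s_0$. ∎

Now let $z$ satisfy the hypothesis of Proposition 1. By Lemma 3 applied to $\pm z$, the ratio $z(s)/s$ is bounded. Subtracting a linear function, we may assume that $z\ge0$ on $(0,b)$ and $\inf_{0<s<b}z(s)/s=0$.

We claim that $\liminf_{r\uparrow b}z(r)/r=0$. Otherwise, for small $\beta>0$, the function $\beta s-z(s)$ would be positive somewhere in $(0,b)$ and strictly negative near $b$. This contradicts Lemma 2.

By (3) and (K3),
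$$\int|z|k_r=z(r)+2\int_{u<0}|z|k_r\le z(r)+2\epsilon_r\int|z|f.$$
Thus $\liminf_{r\uparrow b} r^{-1}\int|z|k_r=0$. Lemma 3 gives $z\le0$ on $(0,b)$, so $z=0$. ∎

### A.2 Statement 1 implies statement 3

The set of $\delta\neq0$ admitting a common maximizer is closed in $\mathbb R^p\setminus\{0\}$. Being dense, it is the whole set.

Put $j(x)=\max_{|\omega|=1}\{2F_\omega(\omega^\top x)-1\}$, and define $\bar j$ similarly. The densities $f_\omega$, $|\omega|=1$, are uniformly bounded, so $j$ is Lipschitz. For $0<a<1$,
$$\{j=a\}=\partial K_a,\qquad\{\bar j=a\}=\partial\bar K_a.$$

Fix $a$ and $x\in\partial\bar K_a$. Since $\omega^\top X$ and $\omega^\top\bar X$ have the same support, $0<j(x)<1$. A common maximizer $\omega$ for $\delta=2x$ satisfies $\omega^\top x=\bar q_a(\omega)$, so it is an outer normal to $\bar K_a$ at $x$.

Let $x(t)$ be a Lipschitz curve in $\partial\bar K_a$, and let $t$ be an interior point where $x$ and $j\circ x$ are differentiable. For a common maximizer $\omega$ at $x(t)$, we have $\omega^\top x'(t)=0$. Hence
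$$j(x(t+u))\ge2F_\omega(\omega^\top x(t+u))-1=j(x(t))+o(|u|).$$
This holds for both signs of $u$, so $(j\circ x)'(t)=0$.

Since $p\ge2$, any two points of $\partial\bar K_a$ are joined by such a curve. So $j$ equals a constant $G(a)\in(0,1)$ on this boundary. Each ray from the origin meets $\partial\bar K_a$ and $\partial K_{G(a)}$ exactly once. Therefore $\bar K_a=K_{G(a)}$.

### A.3 Statement 3 implies statement 4

By Lemma 1, for each $a$ we have $\bar q_a=q_{G(a)}$ for some $G(a)\in(0,1)$.

Fix linearly independent $\omega,v$. Let $\varphi$ be the even log-concave density of $(U,V)=(\omega^\top X,v^\top X)$, and put $f=f_\omega$. Define
$$m(s)=\mathbb E(V\mid U=s)=\frac1{f(s)}\int y\,\varphi(s,y)\,dy,\qquad|s|<b.$$
The density $\varphi$ decays exponentially. For $|s|<b$, it is continuous at $(s,y)$ for all but at most two values of $y$. So $m$ is continuous by dominated convergence. It is also odd and integrable against $f$.

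*The equation.* For $0<s<b$ and real $\beta$, dominated convergence gives
$$\mathbb P(U+\epsilon V\le s+\epsilon\beta)-\mathbb P(U\le s)=\int\!\!\int_s^{s+\epsilon(\beta-y)}\varphi(u,y)\,du\,dy=\epsilon f(s)\{\beta-m(s)\}+o(\epsilon).$$
Taking $\beta$ on either side of $m(s)$ shows that
$$\partial_vq_a(\omega)=m(q_a(\omega)). \tag{5}$$
The same formula holds for $\bar X$. By Fubini's theorem and exchangeability of the two copies, its regression function is $\bar m(s)=\int mk_s$.

Given $s\in(0,b)$, choose $a$ with $\bar q_a(\omega)=s$. Differentiating $\bar q_a=q_{G(a)}$ gives $\bar m(s)=m(s)$. Thus $m$ is a mean-value function.

*The growth condition.* Write $Q_t=q_{1-e^{-t}}$, and put $r=Q_t(\omega)$ and $h=Q_t(v)$. Then $r\uparrow b$ as $t\to\infty$. The hazard rate of $\bar U$ is nondecreasing, so
$$(f*f)(2r)=\tfrac12\bar f(r)\ge\bar f(0)\,\mathbb P(\bar U>r)\ge\bar f(0)\,\mathbb P(U>r)^2=\tfrac14\bar f(0)e^{-2t}.$$
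The variable $W=f(2r-U)/(f*f)(2r)$ therefore satisfies $\mathbb EW=1$ and $W\le Ce^{2t}$.

Log-concavity gives $\mathbb P(|V|>\lambda h)\le e^{-\lambda t}$ for $\lambda\ge1$. Consequently,
$$\int|m|k_r\le\mathbb E(|V|W)\le2h+Ce^{2t}\,\mathbb E(|V|-2h)_+\le(2+C/t)h. \tag{6}$$

The norms $Q_t/\max_{|u|=1}Q_t(u)$ are 1-Lipschitz. Along some sequence $t\to\infty$, they converge uniformly on the unit sphere to a nonzero seminorm. If $\omega$ lies outside its kernel, which is a proper subspace, then $Q_t(v)/Q_t(\omega)$ stays bounded along the sequence for every $v$. By (6) and Proposition 1, $m$ is linear.

*Conclusion.* The slope of $m$ must be $\operatorname{Cov}(U,V)/\operatorname{Var}U$. So (5) becomes
$$\partial_v\log q_a(\omega)=\frac{v^\top\Sigma\omega}{\omega^\top\Sigma\omega}=\partial_v\log\sigma_\omega.$$
For $v$ parallel to $\omega$, the same identity holds by homogeneity. The locally Lipschitz function $q_a(\omega)/\sigma_\omega$ thus has zero gradient almost everywhere on the connected set $\mathbb R^p\setminus\{0\}$. It is constant for every $a$, so $X$ is elliptical.

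### A.4 The remaining implications

If $X$ is elliptical, then $F_\omega(s)=F(s/\sigma_\omega)$ and $\bar F_\omega(s)=\bar F(s/\sigma_\omega)$. The distribution functions $F$ and $\bar F$ have the same support and are strictly increasing on it. By (2), the two criteria have the same maximizers. These include the maximizer of $\omega^\top\delta/\sigma_\omega$, which is proportional to $\Sigma^{-1}\delta$. So statement 4 implies statement 2, which implies statement 1. ∎

## Appendix B. Proof of Theorem 2

The quantities $L$, $L_F$ and $\Delta$ are invariant under invertible linear maps, so assume $\Sigma=I$.

**(a)** Put $x=\delta/2$ and $e=x/|x|$. For any unit vectors $v,\omega$,
$$F_v(v^\top x)\le F_\omega(|x|)+\Delta. \tag{7}$$
Taking $\omega=e$ gives $L_F\le2\Delta$.

If $\omega\in\mathcal A(\delta)$, then
$$\bar F_\omega(\omega^\top x)\ge\bar F_e(|x|)\ge\bar F_\omega(|x|)-2\Delta.$$
An average lies in an interval whenever both observations do. Hence $\{F_\omega(|x|)-F_\omega(\omega^\top x)\}^2\le2\Delta$. With (7), this gives the bound on $L$.

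**(b)** We first show that $L(Y)\le L(X)$ when $Y$ is the orthogonal projection of $X$ onto a plane. Let $\omega$ maximize the AUC for $Y$ at the shift $2y\ne0$, and let $a=2\mathrm{AUC}-1$. If $a=1$, then $J=1$ and there is no loss.

If $a<1$, then $y\in\bar K_a(Y)$ and $\omega^\top y=\bar q_a(\omega)$. By Lemma 1, $\bar K_a(Y)$ is the projection of $\bar K_a(X)$, since their support functions agree on the plane. Choose $x\in\bar K_a(X)$ projecting to $y$. Then $\omega$ maximizes the AUC for $X$ at the shift $2x$. Its Youden index is the same in both problems, and $J_{\max}$ is at least as large in the full problem. This proves the claim.

Suppose (b) fails. Then there are vectors $X_n$, of arbitrary dimensions, with $L(X_n)\to0$ and $\Delta(X_n)>\varepsilon$. Project onto a plane containing two directions that witness the second inequality. This gives planar vectors $Y_n$ with identity covariance, $L(Y_n)\to0$ and $\Delta(Y_n)>\varepsilon$.

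A subsequence converges weakly to a symmetric log-concave vector $Y$. Fourth moments are uniformly bounded, so $Y$ has identity covariance and satisfies (LC). Weak convergence to an absolutely continuous law is uniform over halfspaces [17]. Thus $\Delta(Y)\ge\varepsilon$, and both criteria in (2) converge uniformly.

For each shift, any limit point of AUC maximizers for $Y_n$ now maximizes both criteria for $Y$. Theorem 1 gives $\Delta(Y)=0$, a contradiction. ∎

## Appendix C. Proof of Theorem 3

Write $\langle s\rangle=(1+|s|^2)^{1/2}$. The unit projections of $\varphi_0$ have density $f_0\propto\langle s\rangle^{-\nu-1}$ and distribution function $F_0$. Define $g$ by
$$g(F_0(s))=(F_0*f_0)(2s).$$
It is smooth and strictly increasing on $(0,1)$, with $g(1-t)=1-g(t)$.

We first construct other symmetric laws $F=F_0+e$ with $\bar F=g\circ F$. This equation reads $\Psi(e)=0$, where
$$\Psi(e)(s)=2(f_0*e)(2s)+(e'*e)(2s)-g(F_0(s)+e(s))+g(F_0(s)).$$
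We then realize these laws as the projections of one density.

Fix $n=N+p+1$ and $r=n+p+2$. Let $B_\alpha$ be the Banach space of odd $C^r$ functions with finite norm
$$\|e\|_\alpha=\max_{j\le r}\sup_s\langle s\rangle^{\alpha+j}|e^{(j)}(s)|.$$
For $1\le l\le N+1$, choose a smooth odd function $e_l$ equal to $s^{-\nu}\cos(2\pi l\log_2s)$ for $s\ge1$. Put
$$B=B_{\nu+1/2},\qquad E=\operatorname{span}(e_1,\dots,e_{N+1})\oplus B\subset B_\nu.$$

**Step 1: $\Psi$ is a smooth map from a neighborhood of $0$ in $E$ into $B$.** All terms below are odd, and $C^r$ bounds on compact sets are immediate. For $x\ge2$, split each convolution at $x/2$, integrating by parts in the second:
$$(f_0*e)(x)=\int_{-\infty}^{x/2}\{f_0(u)e(x-u)+e(u)f_0(x-u)\}\,du,$$
$$(e'*\tilde e)(x)=\int_{-\infty}^{x/2}\{e'(u)\tilde e(x-u)+\tilde e'(u)e(x-u)\}\,du-e(x/2)\tilde e(x/2).$$
Differentiating $j\le r$ times gives
$$(f_0*e)^{(j)}(x)=\int_{-\infty}^{x/2}f_0(u)e^{(j)}(x-u)\,du+O(\|e\|_\nu x^{-\nu-1-j}), \tag{8}$$
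$$(e'*\tilde e)^{(j)}(x)=\int_{-\infty}^{x/2}\{e'(u)\tilde e^{(j)}(x-u)+\tilde e'(u)e^{(j)}(x-u)\}\,du+O(\|e\|_\nu\|\tilde e\|_\nu x^{-2\nu-j}).$$

If the function evaluated at $x-u$ belongs to $B$, its integral is $O(x^{-\nu-1/2-j})$. If it is some $e_l$, use
$$|e_l^{(j)}(x-u)-e_l^{(j)}(x)|\le C|u|x^{-\nu-1-j}\qquad(u\le x/2),$$
together with $\int_{-\infty}^{x/2}f_0=1+O(x^{-\nu})$ and $\int_{-\infty}^{x/2}e'=O(\|e\|_\nu x^{-\nu})$. Since $e_l(2s)=2^{-\nu}e_l(s)$ for $s\ge1$, we obtain bounded maps
$$e\mapsto2(f_0*e)(2\,\cdot)-2^{1-\nu}e\quad(E\to B),\qquad(e,\tilde e)\mapsto(e'*\tilde e)(2\,\cdot)\quad(E\times E\to B).$$

For the remaining term, let $\tau=1-F_0$, so that $\tau(s)=cs^{-\nu}+O(s^{-\nu-2})$. The same estimate gives
$$g(\tau(s))=2\int_{-\infty}^sf_0(u)\tau(2s-u)\,du+\tau(s)^2=2^{1-\nu}\tau(s)+O(s^{-\nu-1}),$$
and each derivative of the remainder gains a factor $s^{-1}$. Thus $\rho(t)=g(t)-2^{1-\nu}t$ satisfies $|\rho^{(j)}(t)|\le C_jt^{1+1/\nu-j}$ on $(0,3/4]$ for all $j$. For $s\ge0$,
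$$g(F_0+e)-g(F_0)-2^{1-\nu}e=\rho(\tau)-\rho(\tau-e)=\langle s\rangle^{-\nu-1}\Theta(s,e/\tau),$$
where all derivatives $(\langle s\rangle\partial_s)^i\partial_z^j\Theta(s,z)$ are bounded for $|z|\le1/2$. By the chain rule and Taylor's formula in $z$, this defines a smooth map from a small ball of $B_\nu$ into $B_{\nu+1}\subset B$.

**Step 2: $D\Psi(0)$ restricts to an isomorphism of $B$.** Put
$$d(s)=g'(F_0(s))=\frac{2(f_0*f_0)(2s)}{f_0(s)},\qquad Ae(s)=\frac{2(f_0*e)(2s)}{d(s)}.$$
Then $D\Psi(0)=-d\,(I-A)$. The function $d$ is positive, smooth and even. It equals $2^{1-\nu}+O(|s|^{-1})$, with the corresponding derivative bounds, so multiplication by $d$ is an isomorphism of $B$.

By (8) and dominated convergence, uniformly over $\|e\|_B\le1$ and $j\le r$,
$$\langle s\rangle^{\nu+1/2+j}|(Ae)^{(j)}(s)|\le2^{-1/2}+o(1)\qquad(|s|\to\infty).$$
Let $\chi_S(s)=\chi(\log\langle s\rangle/\log S)$, where $\chi$ is smooth with values in $[0,1]$, equals one on $[0,1]$, and vanishes on $[2,\infty)$. For $1\le j\le r$, we have $\langle s\rangle^j|\chi_S^{(j)}|=O(1/\log S)$. So $\|(1-\chi_S)A\|<1$ for large $S$. The operator $\chi_SA$ is compact by the Arzelà–Ascoli theorem, because convolution with $f_0$ is smoothing. Hence $I-A$ is Fredholm of index zero.

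It remains to prove injectivity. If $Ae=e$, then $m=e/f_0$ satisfies (3) for the kernel of $f_0$, and $|m(s)|\le C\langle s\rangle^{1/2}$. For $\beta>0$, the odd solution $y(s)=m(s)-\beta s$ is negative for large $s$. If it had a positive maximum $M$ over $[0,\infty)$, attained at $s$, then
$$M=\int_0^\infty y(u)\{k_s(u)-k_s(-u)\}\,du\le M\Big(1-2\int_{u<0}k_s\Big)<M.$$
So $m(s)\le\beta s$ for all $s,\beta>0$. The same holds for $-m$, and therefore $e=0$.

**Step 3: a curve of solutions with fixed moments.** The implicit function theorem gives a smooth map $\theta\mapsto e_\theta\in E$, defined near $0\in\mathbb R^{N+1}$ and vanishing at $0$, with
$$\Psi(e_\theta)=0,\qquad e_\theta-\sum_l\theta_le_l\in B.$$
This map is injective. For $s>0$, we have $|e_\theta''(s)|\le C|\theta|\min(s,s^{-\nu-2})$, while $-f_0'(s)\ge c\min(s,s^{-\nu-2})$. So $f_0+e_\theta'$ is an even unimodal density for small $\theta$.

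The moments $M_j(\theta)=\int s^je_\theta'(s)\,ds$, $1\le j\le N$, define a smooth map into $\mathbb R^N$. In an arbitrarily small open ball about zero, choose a point where its rank is largest. The constant rank theorem gives a smooth injective curve through that point on which all $M_j$ are constant.

Let $\eta>0$. By taking a small ball and a short arc, we obtain such a curve $\theta(\lambda)$, $0\le\lambda\le1$, with
$$\|\partial_\lambda^ie_{\theta(\lambda)}\|_\nu\le\eta\qquad(0\le i\le n).$$

**Step 4: assembling a density.** Put
$$H(t,\lambda)=\int\cos(ts)\,e_{\theta(\lambda)}'(s)\,ds,\qquad\psi(\xi)=H(|\xi|,\xi_1^2/|\xi|^2),\qquad\psi(0)=0.$$
Let $P(t)$ be the Taylor polynomial of $H$ of degree $N$ at $t=0$. It is even, has coefficients $O(\eta)$, and does not depend on $\lambda$. We claim that, for $i,j\le n$,
$$|\partial_\lambda^i\partial_t^j(H-P)|\le C\eta\,t^{\nu-j}\quad(0<t\le2),\qquad|\partial_\lambda^i\partial_t^jH|\le C\eta\,t^{-p-1}\quad(t\ge1). \tag{9}$$

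To check this, split $\partial_\lambda^ie_{\theta(\lambda)}'$ smoothly into pieces supported where $\langle s\rangle\asymp S$, for $S=1,2,4,\dots$. Integration by parts bounds the $j$th derivative of the Fourier transform of each piece by
$$C\eta S^{j-\nu}(1+St)^{-(r-1)}.$$
Summing proves the second bound in (9).

For the first, the pieces with $St\ge1$ contribute $O(\eta t^{\nu-j})$. So do their Taylor polynomials, because $N<\nu$. For $St<1$, the $j$th derivative of the Taylor remainder is at most $C\eta S^{N+1-\nu}t^{N+1-j}$ if $j\le N$, and $C\eta S^{j-\nu}$ otherwise. These also sum to $O(\eta t^{\nu-j})$, because $\nu<N+1$.

Now $P(|\xi|)$ is a polynomial in $\xi$. Multiply it by a smooth cutoff equal to one on $|\xi|\le1$ and supported in $|\xi|\le2$. The inverse Fourier transform of this product is $O(\eta\langle x\rangle^{-n})$.

By (9), the rest of $\psi$ has derivatives of order $j\le n$ bounded by $C\eta|\xi|^{\nu-j}$ for $|\xi|\le2$, and by $C\eta|\xi|^{-p-1}$ for $|\xi|\ge1$. Its part away from the origin also has inverse transform $O(\eta\langle x\rangle^{-n})$. Each dyadic piece with $|\xi|\asymp\ell\le1$ contributes at most $C\eta\,\ell^{\nu+p}(1+\ell|x|)^{-n}$. Since $n>\nu+p$, summation shows that the inverse transform of $\psi$ satisfies
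$$|\check\psi(x)|\le C\eta\langle x\rangle^{-\nu-p}.$$

For small $\eta$, the real even function $\varphi=\varphi_0+\check\psi$ therefore lies between $(1-\varepsilon)\varphi_0$ and $(1+\varepsilon)\varphi_0$. It integrates to one because $\psi(0)=0$. Restricting its characteristic function to lines shows that
$$F_\omega=F_0+e_{\theta(\omega_1^2)}\qquad(|\omega|=1).$$

**Step 5: conclusion.** The density $\varphi$ has $N$ finite moments. Since $M_2$ is constant along the curve, $\Sigma$ is a multiple of the identity. The laws $F_\omega$ are not all equal, so $X$ is not elliptical. This proves (a).

Each $F_\omega$ is symmetric and unimodal, and $\bar F_\omega=g\circ F_\omega$. By (2), both criteria are maximized exactly where $F_\omega(\omega^\top\delta/2)$ is. This proves (b).

Finally, choose $s>0$ and a unit vector $\omega$ at which $v\mapsto F_v(s)$ has nonzero gradient on the sphere. Take $\delta=2s\omega$, so that Fisher's direction is $\omega$. The function $v\mapsto F_v(s\,v^\top\omega)$ has the same nonzero gradient at $v=\omega$. Hence $\omega\notin\mathcal Y(\delta)$, which proves (c). ∎
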